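\documentclass[aip,chaos,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{When adaptation destroys synchrony in noisy phase oscillator networks of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an adaptive network of $N$ phase oscillators, $N(N-1)$ coupling weights evolve together with the phases, and little is known rigorously about the long-time dynamics for large $N$. We study the all-to-all adaptive Kuramoto--Sakaguchi model with phase-lag $\alpha$, adaptivity $a$, adaptation shift $\beta$ and adaptation rate $\epsilon$, subject to additive phase noise of intensity $D>0$. We bound the mean rate at which the phases can expand, uniformly in $N$ and in the intrinsic frequencies. This yields a stability diagram for the limit $|a|,N\to\infty$, taken at arbitrary relative speed with $\epsilon$ and $D$ fixed. If $a\cos\alpha\cos\beta$ and $a\cos(\alpha+\beta)$ are both negative, every macroscopic phase-locked group dissolves on the time scale $1/\epsilon$. This holds for all frequencies and all initial data with weights in their invariant range. If either quantity is positive and the frequencies are bounded, some initial data stay almost fully coherent, with high probability, at least up to time $|a|^{1/6}$. For $\alpha=\beta=0$, $a<0$ and unit adaptation offset, the time-averaged squared order parameter is at most $1/|a|+o(1)$ as $\epsilon\to0$ and $N\to\infty$, and the constant is sharp for $a\le-1$. Finally, for fixed $N$ and in part of the desynchronizing region, the stationary state converges to uniform phases and Gaussian weights as $\epsilon\to0$ with $a\epsilon$ fixed. The size-independent bounds on coherence require noise; their deterministic analog remains open.
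\end{abstract}

\keywords{adaptive Kuramoto model, anti-Hebbian plasticity, desynchronization}
\maketitle

\begin{quotation}
Connections that adapt to the activity of a network can help its units to synchronize, but they can also prevent it. Simulations of adaptive oscillator networks show a range of learning rules for which no order emerges. Stability analysis can discard candidate states one at a time, but a large adaptive network has too many clustered, periodic and chaotic states for such a list to be complete. We show that, in the presence of noise, slowly changing weights cannot hold the oscillators in a configuration that expands on average, however many weights there are. For strong adaptivity, this principle identifies the learning rules that destroy all large-scale coherence. It also gives a sharp ceiling on the synchrony of slowly adapting anti-Hebbian networks.
\end{quotation}

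\section{Introduction}

Networks whose links respond to the states of their nodes are used to describe synaptic plasticity, vascular systems and social dynamics~\cite{Review}. A standard example is the Kuramoto model with weights that relax towards a function of the phase differences~\cite{Seliger,Aoki,BSY}. It supports antipodal and splay states, hierarchies of frequency clusters, and chimeras~\cite{BSY,Hier,Kasatkin}. For anti-Hebbian rules, simulations show persistent irregular motion instead~\cite{Aoki,Hier}.

J\"uttner and Martens~\cite{JM} asked whether adaptation improves the ability of such a network to synchronize. For two oscillators with symmetric adaptation, they found that adaptivity $a$ of either sign widens the locking region. For $N=50$ the effect survived only for $a>0$, while negative adaptivity favored partial synchrony and incoherence. They suggested that this loss grows with $N$, and they singled out the theory of large networks as a major open problem.

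There are two obstacles. First, multistability makes it impractical to examine states individually. Second, the weights outnumber the phases by a factor $N-1$, so estimates in the full state space deteriorate as the network grows. Continuum limits have been justified on finite time intervals~\cite{GKX}, but long-time results for large networks rest on special states or on approximate closures~\cite{CM,Duchet}.

We address both obstacles for networks with phase noise. Our main estimate says that the phases cannot expand on average, up to an error that does not depend on $N$. For the usual sinusoidal model, the mean expansion rate is essentially a quadratic form in the learned weights. Where this form is positive, the network cannot learn a coherent pattern. For strong adaptivity and large $N$, this criterion is sharp up to its boundary.

Section~\ref{sec:model} introduces the model and two measures of coherence. Section~\ref{sec:analysis} contains the size-independent results: the expansion bound (Theorem~\ref{th:exp}), the loss of coherence (Theorem~\ref{th:loss}), and its converse on long finite time intervals (Theorem~\ref{th:keep}). In Sec.~\ref{sec:stat} we compute the stationary state for fixed $N$ in two limits. Section~\ref{sec:disc} relates the results to earlier work and lists what remains open.

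\section{Model}\label{sec:model}

\subsection{General model}

We consider $N\ge2$ phases $\phi_l\in\T=\R/2\pi\mathbb Z$ and weights $\kappa_{lm}\in\R$, $l\neq m$, governed by
\begin{subequations}\label{eq:model}
\begin{align}
\dd\phi_l&=F_l(\phi,\kappa)\,\dd t+\sqrt{2D}\,\dd W_l,\\
F_l&=\omega_l+\frac1N\sum_{m\ne l}\kappa_{lm}\,g(\phi_m-\phi_l),\\
\dot\kappa_{lm}&=\epsilon\big(\mathcal A(\phi_l-\phi_m)-\kappa_{lm}\big).
\end{align}
\end{subequations}
The $W_l$ are independent standard Brownian motions with filtration $(\mathcal F_t)$, and $\epsilon>0$. The functions $g$ and $\mathcal A$ are smooth and periodic, with $|g|,|g'|\le1$ and $|\mathcal A|\le M$.

The set
\[
\mathcal B=\T^N\times\{\kappa:|\kappa_{lm}|\le M\text{ for all }l\ne m\}
\]
is forward invariant and attracts every solution. \emph{All initial conditions are taken in $\mathcal B$.} In particular, $|\dot\kappa_{lm}|\le2M\epsilon$.

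\paragraph{Coupling function and adaptation rule.}
Except in Theorem~\ref{th:exp}, we use
\begin{equation}\label{eq:rule}
g(\phi)=\sin(\phi+\alpha),\quad \mathcal A(\phi)=a_0+a\cos(\phi+\beta),
\end{equation}
with $a\ne0$ and $M=|a_0|+|a|$. For $D=0$, the offset $a_0=1$ gives the model of Ref.~\onlinecite{JM}. The offset $a_0=0$ gives that of Refs.~\onlinecite{BSY,Hier}, up to a change of angles. We abbreviate
\begin{equation}\label{eq:pq}
\begin{gathered}
p=a\cos\alpha\cos\beta,\qquad q=-a\sin\alpha\sin\beta,\\
k=a_0\cos\alpha,\qquad \gamma=-\max\{p,\,p+q\}.
\end{gathered}
\end{equation}
Note that $p\pm q=a\cos(\alpha\pm\beta)$. We write $x_+=\max\{x,0\}$.

\paragraph{The small parameter.}
For $0<D\le M$, let $L=2+\log(M/D)$ and
\begin{equation}\label{eq:delta}
\delta=\max\Big\{\Big(\frac{\epsilon^2L^2}{MD}\Big)^{1/3},\Big(\frac{\epsilon L}{M}\Big)^{1/2}\Big\}.
\end{equation}
With the other parameters fixed, $\delta\to0$ both for slow adaptation ($\epsilon\to0$) and for strong adaptivity ($|a|\to\infty$). The noise may also vanish with $\epsilon$: for fixed $M$, any $D=\epsilon^\theta$ with $0<\theta<2$ gives $\delta\to0$.

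\subsection{Measures of coherence}

Put $\phi_{lm}=\phi_l-\phi_m$, $c_{lm}=\cos\phi_{lm}$ and $s_{lm}=\sin\phi_{lm}$. We denote averages over pairs (diagonal included) and over time by
\[
[f]=\frac1{N^2}\sum_{l,m=1}^Nf_{lm},\qquad \langle f\rangle_t=\frac1t\int_0^tf(u)\,\dd u .
\]
The Kuramoto order parameter $R=|N^{-1}\sum_le^{i\phi_l}|$ satisfies $R^2=[c]$.

Since $R$ can vanish for antipodal and splay states, we need a finer measure. Define $G=X+iY$ by
\begin{equation}\label{eq:G}
\dot G_{lm}=\epsilon(e^{i\phi_{lm}}-G_{lm}),\qquad G_{lm}(0)=e^{i\phi_{lm}(0)},
\end{equation}
and set
\begin{equation}
Q=[\,|G|^2\,]\in[1/N,1].
\end{equation}
Here $|G_{lm}|$ is the phase-locking value of the pair $l,m$ over the memory time $1/\epsilon$. A group of $n$ oscillators with constant phase differences contributes $(n/N)^2$ to $Q$, whatever these differences are. Small $Q$ therefore excludes macroscopic phase-locked clusters of every type, including the locked part of a chimera.

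Noise by itself need not make $Q$ small. For uncoupled identical oscillators, $\E|G_{lm}|^2\to\epsilon/(\epsilon+2D)$ as $t\to\infty$ for $l\neq m$. This is close to $1$ when $D\ll\epsilon$, a regime that our results include.

\section{Analysis}\label{sec:analysis}

\subsection{Expansion rate of the phases}

The rate of volume expansion in the phase variables, per oscillator, is
\begin{equation}\label{eq:lambda}
\lambda=\frac1N\sum_l\frac{\partial F_l}{\partial\phi_l}
=-\frac1{N^2}\sum_{l\ne m}\kappa_{lm}\,g'(\phi_m-\phi_l).
\end{equation}
Clearly $|\lambda|\le M$. The divergence of the full drift is $N\lambda-\epsilon N(N-1)$. Liouville's theorem on $\mathcal B$ can therefore only bound the mean of $\lambda$ by $\epsilon(N-1)$, which says nothing for large $N$. The following bound does not involve $N$.

\begin{theorem}\label{th:exp}
Consider Eqs.~\eqref{eq:model} with $0<D\le M$, any $N\ge2$, any frequencies, and any initial condition in $\mathcal B$. Then, almost surely,
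\begin{equation}\label{eq:exp1}
\limsup_{t\to\infty}\,\langle\lambda\rangle_t\le13M\delta .
\end{equation}
Moreover, for each $t\ge0$, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:exp2}
2\epsilon\int_0^te^{-2\epsilon(t-u)}\lambda(u)\,\dd u\le20M\delta .
\end{equation}
\end{theorem}

The proof compares the network with one whose weights are frozen. The cost of this comparison is paid through the $N$ noisy phases, so the number of weights does not enter.

\begin{proof}
Both claims are trivial for $\delta>1$, so let $\delta\le1$. Put $T=L/(M\delta)$ and $t_0=D/M^2$. By \eqref{eq:delta},
\begin{equation}\label{eq:T}
\begin{gathered}
t_0\le T,\qquad \epsilon T\le\delta,\\
M\epsilon T^2\le L,\qquad M^2\epsilon^2T^3\le DL .
\end{gathered}
\end{equation}
Fix $t\ge T$, condition on $\mathcal F_{t-t_0}$, and let $\bar\kappa=\kappa(t-t_0)$. Let $\Pb$ be the conditional law of the phase path on $[t-t_0,t+T]$. The weights on this interval are functions of the past of that path.

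\emph{Step 1: frozen weights.} Let $\Pb_0$ be the law of the process with the same starting point and noise intensity, but with drift $\omega$ on $[t-t_0,t]$ and drift $F(\phi,\bar\kappa)$ on $[t,t+T]$. Under $\Pb_0$, the density of $\phi(t)$ with respect to the uniform probability measure is at most
\[
\Big(\sum_{n\in\mathbb Z}e^{-Dt_0n^2}\Big)^N\le\Big(1+\sqrt{\frac{\pi}{Dt_0}}\Big)^N\le\Big(\frac{3M}D\Big)^N .
\]

For each noise path, the map $\phi(t)\mapsto\phi(t+T)$ is a diffeomorphism of $\T^N$, because the noise is additive. Its Jacobian is $e^{N\bar I}$, where
\[
\bar I=\int_t^{t+T}\lambda(\phi(u),\bar\kappa)\,\dd u .
\]
This Jacobian has mean $1$ when $\phi(t)$ is uniform. Since $\phi(t)$ is independent of the later noise,
\begin{equation}\label{eq:frozen}
\E_0\,e^{N\bar I}\le(3M/D)^N .
\end{equation}

\emph{Step 2: change of measure.} On the whole interval, $|\kappa_{lm}-\bar\kappa_{lm}|\le4M\epsilon T$. Each component of the two drifts therefore differs by at most $M$ before time $t$, and by at most $4M\epsilon T$ afterwards. Let $\zeta$ be the difference of the drifts divided by $\sqrt{2D}$. Along every path,
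\[
\int|\zeta|^2\dd u\le\frac N{2D}\big(M^2t_0+16M^2\epsilon^2T^3\big)\le N\big(\tfrac12+8L\big).
\]

By Girsanov's theorem, $\dd\Pb/\dd\Pb_0$ equals
\[
Z=\exp\Big(\int\zeta\cdot\dd B-\frac12\int|\zeta|^2\dd u\Big),
\]
where $B$ is a $\Pb_0$-Brownian motion. Now $Z^2$ is the stochastic exponential of $2\zeta$ multiplied by $\exp\int|\zeta|^2\dd u$. Hence $\E_0Z^2\le e^{N(1/2+8L)}$. The Cauchy--Schwarz inequality and \eqref{eq:frozen} give
\[
\E\,e^{N\bar I/2}\le\big(\E_0Z^2\;\E_0e^{N\bar I}\big)^{1/2}\le e^{9NL/2},
\]
where we used $\log(3M/D)+\frac12\le L$.

Replacing $\bar\kappa$ by $\kappa(u)$ changes $\bar I$ by at most $4M\epsilon T^2\le4L$. Thus the integrals $I_j=\int_{jT}^{(j+1)T}\lambda\,\dd u$, $j\ge1$, satisfy
\begin{equation}\label{eq:window}
\E\big(e^{N(I_j-13L)/2}\,\big|\,\mathcal F_{(j-1)T}\big)\le1 .
\end{equation}

\emph{Step 3: summation.} By Jensen's inequality, $\E(I_j|\mathcal F_{(j-1)T})\le13L$. The variables $I_j-\E(I_j|\mathcal F_{(j-1)T})$ are bounded martingale differences along even $j$, and also along odd $j$. Their averages tend to zero almost surely. Since $L/T=M\delta$, this proves \eqref{eq:exp1}.

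For \eqref{eq:exp2}, fix any $t\ge0$. Let $w(u)=2\epsilon e^{-2\epsilon(t-u)}$ and $w_j=Tw(jT)$, for those $j\ge1$ with $(j+1)T\le t$. Then $\sum_jw_j\le1$.

Replace $w$ by $w(jT)$ on each of these windows, and by zero on the remaining initial and final pieces of $[0,t]$. This changes $w$ by at most $6\epsilon T$ in $L^1$, so
\[
\int_0^tw\lambda\,\dd u\le\frac1T\sum_jw_jI_j+6M\delta .
\]
By convexity and \eqref{eq:window},
\[
\E\exp\Big(\frac N2\sum_jw_j(I_j-13L)\Big)\le1 .
\]
Markov's inequality gives $\sum_jw_jI_j\le14L$, except with probability at most $e^{-NL/2}\le e^{-N}$.
\end{proof}

\subsection{Loss of coherence}

From now on $g$ and $\mathcal A$ are given by \eqref{eq:rule}.

\begin{theorem}\label{th:loss}
Suppose that $0<D\le M$ and
\[
a\cos\alpha\cos\beta<0,\qquad a\cos(\alpha+\beta)<0,
\]
that is, $\gamma>0$. Let $N\ge2$, the frequencies, and the initial condition in $\mathcal B$ be arbitrary. Define
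\[
\rho=\frac{k_+}\gamma+\sqrt{\frac M\gamma\Big(13\delta+\frac1N\Big)} .
\]
Then, almost surely,
\begin{equation}\label{eq:loss1}
\limsup_{t\to\infty}\,\langle R^2\rangle_t\le\rho,\qquad
\limsup_{t\to\infty}\,\langle Q\rangle_t\le2\rho^2 .
\end{equation}
Moreover, for each $t\ge0$, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:loss2}
Q(t)\le\frac{2k_+}\gamma+\frac{2M}\gamma\Big(20\delta+\frac1N+4e^{-\epsilon t}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The quantity $a_0+a(X_{lm}\cos\beta-Y_{lm}\sin\beta)$ obeys the same linear equation as $\kappa_{lm}$. The two therefore differ by at most $2Me^{-\epsilon t}$. Also
\[
g'(\phi_m-\phi_l)=c_{lm}\cos\alpha+s_{lm}\sin\alpha .
\]
The matrices $X,c$ are symmetric and $Y,s$ are antisymmetric, so the mixed terms cancel in \eqref{eq:lambda}. Adding and subtracting the diagonal, we obtain
\begin{equation}\label{eq:lamXY}
\lambda=-kR^2-p[Xc]-q[Ys]+\frac{k+p}N+\mathcal E,
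\end{equation}
where $|\mathcal E|\le2Me^{-\epsilon t}$ and $|k+p|\le M$.

Let $\Phi=-p[X^2]-q[Y^2]$, with entrywise squares. Equations \eqref{eq:G} and \eqref{eq:lamXY} give
\begin{equation}\label{eq:Phi}
\frac{\dot\Phi}{2\epsilon}+\Phi\le\lambda+k_+R^2+\frac MN+2Me^{-\epsilon t}.
\end{equation}

Next we show that $\Phi$ controls $Q$. The matrix $G$ is an average of the positive semidefinite Hermitian matrices $(e^{i\phi_l}e^{-i\phi_m})_{l,m}$. Thus $G$ and $G^{\mathsf T}$ are positive semidefinite, and
\[
N^2\big([X^2]-[Y^2]\big)=\sum_{l,m}G_{lm}^2=\tr(GG^{\mathsf T})\ge0 .
\]
Since $\gamma=-p-q_+$, it follows that
\begin{equation}\label{eq:coercive}
\Phi\ge\gamma[X^2]\ge\frac\gamma2\,Q .
\end{equation}

Integrate \eqref{eq:Phi}, using $\Phi(0)\le M$ and $R^2\le1$. The transient terms contribute at most
\[
Me^{-2\epsilon t}+4M(e^{-\epsilon t}-e^{-2\epsilon t})\le4Me^{-\epsilon t}.
\]
Then \eqref{eq:exp2} and \eqref{eq:coercive} yield \eqref{eq:loss2}.

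For the time averages, let $x^2=\limsup_{t}\langle[X^2]\rangle_t$ with $x\ge0$. Since $\frac{\dd}{\dd t}[X]=\epsilon(R^2-[X])$, we have $\langle R^2\rangle_t=\langle[X]\rangle_t+o(1)$. By Cauchy--Schwarz, $\limsup_t\langle R^2\rangle_t\le x$. Averaging \eqref{eq:Phi} and using \eqref{eq:exp1} and \eqref{eq:coercive}, we find
\[
\gamma x^2\le k_+x+M(13\delta+1/N).
\]
Hence $x\le\rho$. Together with $Q\le2[X^2]$, this proves \eqref{eq:loss1}.
\end{proof}

\paragraph{Symmetric adaptation.}
For $\alpha=\beta=0$, $a_0=1$ and $a<0$, we have $\gamma=|a|$ and $k=1$. Theorem~\ref{th:loss} gives
\begin{equation}\label{eq:ceiling}
\limsup_{t\to\infty}\,\langle R^2\rangle_t\le\frac1{|a|}+\sqrt{\Big(1+\frac1{|a|}\Big)\Big(13\delta+\frac1N\Big)} .
\end{equation}
A large, slowly adapting network with $a<-1$ therefore cannot approach full synchrony, however narrow its frequency distribution is.

\paragraph{Zero offset.}
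For $a_0=0$ no large adaptivity is needed. At fixed $a$ and $D$, the bound $\rho$ tends to zero as $\epsilon\to0$ and $N\to\infty$, throughout the region $\gamma>0$.

\subsection{Persistence of coherence}

For $\gamma<0$, the same noise does not destroy coherence on the time scale $1/\epsilon$.

\begin{theorem}\label{th:keep}
Fix $\alpha,\beta,a_0$, $\epsilon>0$, $D>0$, $\omega_{\max}\ge0$ and the sign of $a$. Suppose that
\[
a\cos\alpha\cos\beta>0\quad\text{or}\quad a\cos(\alpha+\beta)>0,
\]
that is, $\gamma<0$. There are constants $C$ and $a_*$, independent of $N$, with the following property.

Let $|a|\ge a_*$, $N\ge3$ and $|\omega_l|\le\omega_{\max}$. Start from $\phi_l=\theta_l$ and $\kappa_{lm}=\mathcal A(\theta_l-\theta_m)$, where
\[
\theta_l=\begin{cases}0&\text{if }p>q,\\ \pi l/N&\text{if }p\le q.\end{cases}
\]
Then, with probability at least $1-C/|a|$,
\[
Q(t)\ge1-C|a|^{-2/5}\quad\text{for all }0\le t\le|a|^{1/6}.
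\]
\end{theorem}

The proof is in Appendix~\ref{app}. In a large network, some oscillators are always kicked far from their positions, so we need a stability estimate that tolerates a small fraction of outliers.

\subsection{Stability diagram}

Fix the parameters listed in Theorem~\ref{th:keep}, without a condition on $\gamma$. Let $\overline Q(t)$ be the supremum of $\E Q(t)$ over initial conditions in $\mathcal B$ and frequencies $|\omega_l|\le\omega_{\max}$. The ratio $\bar\gamma=\gamma/|a|$ depends only on $\alpha$, $\beta$ and the sign of $a$. As $|a|\to\infty$, we have $M/|a|\to1$, $k/|a|\to0$ and $\delta\to0$. Theorems~\ref{th:loss} and~\ref{th:keep} thus give the following dichotomy.

\begin{corollary}
Let $|a|\to\infty$ and $N\to\infty$ at any relative speed. For every fixed $t\ge0$,
\[
\begin{aligned}
\limsup\overline Q(t)&\le8\,e^{-\epsilon t}/\bar\gamma&&\text{if }\bar\gamma>0,\\
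\lim\overline Q(t)&=1&&\text{if }\bar\gamma<0 .
\end{aligned}
\]
\end{corollary}

Apart from the boundary $\gamma=0$, the parameters fall into three regions:
\begin{enumerate}
\item For $p>0$ and $p>q$, the in-phase state persists.
\item For $p+q>0$ and $p\le q$, a splay state persists.
\item For $p<0$ and $p+q<0$, every initial state loses coherence.
\end{enumerate}
Persistence is meant in the sense of Theorem~\ref{th:keep}, and other behavior may coexist with it. For either sign of $a$, the third region covers $3/8$ of the $(\alpha,\beta)$ torus.

\section{Stationary states for fixed $N$}\label{sec:stat}

For $\epsilon>0$, stationary distributions exist because $\mathcal B$ is compact and invariant, and all of them are supported in $\mathcal B$. In this section $N$ is fixed, and $\E$ refers to any choice of stationary distribution.

\subsection{Symmetric adaptation}

We first show that the constant $1/|a|$ in \eqref{eq:ceiling} cannot be lowered for $a\le-1$.

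\begin{theorem}\label{th:sharp}
Let $\alpha=\beta=0$, $a_0=1$, $a<0$, and let all frequencies be equal. Then
\[
\lim_{D\to0}\lim_{\epsilon\to0}\E R^2=\frac1N+\Big(1-\frac1N\Big)\min\Big\{1,\frac1{|a|}\Big\}.
\]
In the same limit, every weight converges in distribution to $(1+a)_+$.
\end{theorem}

\begin{proof}
The differences $\kappa_{lm}-\kappa_{ml}$ decay exponentially, so stationary weights are symmetric. Let $\mu$ be a weak limit point of the stationary distributions as $\epsilon\to0$.

Apply the stationarity condition to products of a function of $\phi$ and a function of $\kappa$, and pass to the limit. This shows that, under $\mu$, the conditional law of $\phi$ given $\kappa$ is stationary for the diffusion with frozen weights. That diffusion is elliptic, and its unique stationary density is
\[
\mathcal Z(\kappa)^{-1}\exp\Big(\frac1{ND}\sum_{l<m}\kappa_{lm}c_{lm}\Big).
\]
The conditional mean of $1+ac_{lm}-\kappa_{lm}$ is therefore $-\partial V/\partial\kappa_{lm}$, where
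\[
V=\frac12\sum_{l<m}(\kappa_{lm}-1)^2+|a|ND\log\mathcal Z(\kappa).
\]
The function $V$ is strongly convex.

Now apply the stationarity condition to $V$, divide by $\epsilon$, and pass to the limit. We obtain $\int|\nabla V|^2\dd\mu=0$. So $\kappa$ is almost surely the unique minimizer of $V$. By permutation symmetry, all its entries equal one number $\kappa_D$, which solves
\[
\kappa_D=1-|a|\,C_N(\kappa_D/D).
\]
Here $C_N(u)$ is the mean of $c_{12}$ under the density proportional to $\exp(\frac uN\sum_{l<m}c_{lm})$.

The function $C_N$ is increasing, with $C_N(0)=0$ and $C_N(u)\to1$ as $u\to\infty$. Hence $(1-|a|)_+\le\kappa_D\le1$. If a limit point of $\kappa_D$ as $D\to0$ is positive, then $C_N\to1$ along that sequence, and the limit point equals $1-|a|$. It follows that
\[
\kappa_D\to(1-|a|)_+,\qquad C_N(\kappa_D/D)\to\min\{1,1/|a|\}.
\]
Finally, $\int R^2\dd\mu=1/N+(1-1/N)\,C_N(\kappa_D/D)$.
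\end{proof}

For $a<-1$, the network thus tunes its weights to zero while keeping a macroscopic order parameter.

\paragraph{Locked states without noise.}
The quantity $\lambda$ also distinguishes $N=2$ from $N=50$ in the deterministic model of Ref.~\onlinecite{JM}. Let $D=0$, $\alpha=\beta=0$, $a_0=1$, $a<0$, and allow any frequencies.

At a locked state, eliminating the weights from the eigenvalue problem leaves $2N$ eigenvalues with sum $N\lambda-N\epsilon$. Two of them are $0$ and $-\epsilon$. Stability therefore requires $N\lambda\le(N-1)\epsilon$.

Put $R_2=|N^{-1}\sum_le^{2i\phi_l}|$. Since $\kappa_{lm}=1+ac_{lm}$,
\[
N\lambda=\tfrac12N|a|(1+R_2^2)-NR^2+1-|a| .
\]
Using $R^2\le(1+R_2)/2$ and minimizing over $R_2$, we get the necessary condition
\[
\frac N2\Big(|a|-1-\frac1{4|a|}\Big)\le|a|-1+(N-1)\epsilon .
\]
It always holds for $N=2$, but it fails for large $|a|$ whenever $N\ge3$. For $N=50$ and $\epsilon=0.2$, every locked state is unstable when $a\le-1.58$.

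\subsection{Strong and slow adaptation}

In part of the region $\gamma>0$, the desynchronized state has an explicit limit. For $l<m$, write
\[
S_{lm}=\tfrac12(\kappa_{lm}+\kappa_{ml}),\qquad \Delta_{lm}=\tfrac12(\kappa_{lm}-\kappa_{ml}).
\]

\begin{theorem}\label{th:gauss}
Suppose that $p<0$, and that either $q<0$ or $\sin\beta=0$. Let $\epsilon\to0$ with $b=a\epsilon$, $D>0$, $N$, $a_0$ and arbitrary frequencies held fixed.

Then the stationary distributions converge weakly to the law under which all $\phi_l$, $S_{lm}$ and $\Delta_{lm}$ are independent, the phases are uniform, and $S_{lm},\Delta_{lm}$ are centered Gaussians with variances
\[
v_S=-\frac{Nb\cos\beta}{2\cos\alpha},\qquad v_\Delta=\frac{Nb\sin\beta}{2\sin\alpha}.
\]
For $\sin\beta=0$, the last statement means $\Delta=0$.
\end{theorem}

\begin{proof}
The weights obey
\begin{align*}
\dot S_{lm}&=b\,c_{lm}\cos\beta+\epsilon(a_0-S_{lm}),\\
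\dot\Delta_{lm}&=-b\,s_{lm}\sin\beta-\epsilon\Delta_{lm}.
\end{align*}
These equations also make sense at $\epsilon=0$. If $\sin\beta=0$, we restrict to the attracting subspace $\Delta=0$ and omit $\Delta$ below. Let $d$ be the number of remaining weight variables, and let
\[
U=\sum_{l<m}\Big(\frac{S_{lm}^2}{2v_S}+\frac{\Delta_{lm}^2}{2v_\Delta}\Big).
\]
By \eqref{eq:lambda},
\[
N\lambda=-\frac2N\sum_{l<m}(S_{lm}c_{lm}\cos\alpha+\Delta_{lm}s_{lm}\sin\alpha).
\]
The variances were chosen so that
\begin{equation}\label{eq:U}
\dot U=N\lambda-\epsilon\Big(2U-\frac{a_0}{v_S}\sum_{l<m}S_{lm}\Big).
\end{equation}

\emph{Step 1: smoothness.} We use H\"ormander's theorem~\cite{Hormander}: if smooth vector fields $V_0,\dots,V_N$ and their iterated brackets span the tangent space everywhere, and $f_0$ is smooth, then every distribution annihilated by $\sum_{l\ge1}V_l^2+V_0+f_0$ is smooth.

Bracket the drift with $\partial_{\phi_l}$ and $\partial_{\phi_m}$, and then once more with $\partial_{\phi_l}$. Modulo phase directions and nonzero factors, this gives
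\begin{gather*}
c_{lm}\cos\beta\,\partial_{S_{lm}}-s_{lm}\sin\beta\,\partial_{\Delta_{lm}},\\
s_{lm}\cos\beta\,\partial_{S_{lm}}+c_{lm}\sin\beta\,\partial_{\Delta_{lm}}.
\end{gather*}
These fields span the weight directions of the pair $l,m$. So, for every $\epsilon\ge0$, every finite stationary measure has a smooth density.

\emph{Step 2: tightness.} Let $\epsilon>0$. For each noise path, the flow maps $\mathcal B$ injectively into itself, with Jacobian $\exp\int_0^t(N\lambda-\epsilon d)\,\dd u$. The integral of this Jacobian over $\mathcal B$ is at most the volume of $\mathcal B$.

A stationary density is smooth and compactly supported, hence bounded. The stationary expectation of the Jacobian is therefore bounded in $t$, and Jensen's inequality gives $N\,\E\lambda\le\epsilon d$. Since $\E\dot U=0$, Eq.~\eqref{eq:U} implies
\[
\E\Big(2U-\frac{a_0}{v_S}\sum_{l<m}S_{lm}\Big)\le d .
\]
This bounds $\E U$ uniformly in $\epsilon$, so the stationary distributions are tight.

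Solutions depend continuously on $\epsilon$, locally uniformly in the initial data. Every weak limit point $\mu$ is thus stationary for the system with $\epsilon=0$.

\emph{Step 3: identification.} For $\epsilon=0$, Eq.~\eqref{eq:U} shows that the Jacobian of the flow is $e^{U(t)-U(0)}$. Every realization of the flow therefore preserves the probability measure $\nu\propto e^{-U}\dd\phi\,\dd S\,\dd\Delta$. By Step 1, $\mu=f\nu$ with $f$ smooth.

The positive part $\pi_+$ of a finite stationary signed measure is again stationary. Indeed, its image under the transition kernel dominates $\pi_+$ and has the same mass. Applying this to $\mu-r\nu$, we see that $(f-r)_+$ is smooth for every $r\in\R$. This is impossible if $\nabla f\ne0$ at some point and $r$ is the value of $f$ there. Hence $f$ is constant and $\mu=\nu$.
\end{proof}

For $\alpha=\beta=0$, the limiting couplings $\kappa_{lm}/N$, $l<m$, are independent Gaussians of variance $|b|/(2N)$. The network thus generates the Sherrington--Kirkpatrick disorder that oscillator glass models impose by hand~\cite{Daido}. Here the disorder evolves in time and retains no trace of the intrinsic frequencies.

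\section{Discussion}\label{sec:disc}

For large noisy networks with strong adaptivity, the question of Ref.~\onlinecite{JM} is decided by the sign of $\gamma$. If $\gamma>0$, adaptation removes macroscopic coherence from every initial state in $\mathcal B$. If $\gamma<0$, it sustains coherent states over many memory times. In the symmetric case, the observed decline of synchrony for $a<0$ takes the form of the sharp ceiling \eqref{eq:ceiling}. We also note that the chaotic two-oscillator example of Ref.~\onlinecite{JM} ($a<0$, $\alpha=-\pi/10$, $\beta=\pi/4$) lies in the sector $p,q<0$ of Theorem~\ref{th:gauss}.

The division into three regions has a history. Aoki and Aoyagi~\cite{Aoki} found two-cluster, coherent and chaotic regimes in a model with hard bounds on the weights. For identical oscillators and $a_0=0$, Berner \emph{et al.}~\cite{BSY,Hier} determined the linear stability of antipodal and rotating-wave states, and they observed asynchronous dynamics where both are unstable. The linearization in Appendix~\ref{app} is essentially theirs. Desynchronization transitions have also been located with a master stability function~\cite{Vock}. These analyses concern particular states, whereas Theorem~\ref{th:loss} applies to all solutions and all frequencies at once.

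Earlier nonlinear results establish synchronization for gradient-type rules or suitably prepared initial data~\cite{Ha,Gushchin,YK}. For large networks with negative adaptivity, Cestnik and Martens~\cite{CM} found periodic and chaotic collective motion and analyzed it in a row-averaged approximation. Our bounds concern the full weight matrix and do not require the order parameter to settle.

Several ingredients come from other fields. The principle that volumes cannot expand on average is Ruelle's positivity of entropy production~\cite{Ruelle}. The identity behind \eqref{eq:frozen} is of Jarzynski type~\cite{Jarzynski}, and Step 2 of that proof is in the spirit of the second law with feedback~\cite{SU}. The convexity in Theorem~\ref{th:sharp} is that of Boltzmann machine learning~\cite{AHS}. The invariant measure in Theorem~\ref{th:gauss} arises by the same mechanism as in the Nos\'e--Hoover thermostat~\cite{Hoover} and in self-repelling diffusions~\cite{TTV,BG}. Self-tuning by anti-Hebbian rules was described for linear networks in Ref.~\onlinecite{MPC}.

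Some questions remain open. We do not know whether a size-independent version of Theorem~\ref{th:loss} holds at $D=0$. It would have to exclude exceptional initial data, since identical oscillators that start in phase with equal weights stay in phase. Our constants are too large for \eqref{eq:ceiling} to be informative at $N=50$ and $\epsilon=0.2$. We prove loss of coherence, but not the positive Lyapunov exponents that the term ``chaotic state'' suggests. Theorem~\ref{th:keep} covers only a finite time interval, and Theorems~\ref{th:sharp} and~\ref{th:gauss} are not uniform in $N$. Since the weights are bounded by $M$, the variance $v_S\propto N$ cannot persist as $N\to\infty$ at fixed $\epsilon$. It would be interesting to describe this crossover.

\section*{Data availability}
This work is theoretical and uses no data.

\appendix

\section{Proof of Theorem~\ref{th:keep}}\label{app}

Below, $C$ and $c$ are positive constants that depend only on the fixed parameters, and $|a|$ is large. We rescale time by $|a|$ and put
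\[
\bar\epsilon=\frac{\epsilon}{|a|},\quad \bar a=\frac a{|a|},\quad \sigma=\frac{p+q}{|a|},\quad \tau=\frac{p-q}{|a|}.
\]
The time horizon becomes $t_*=|a|^{7/6}$. The noise becomes $w_l=\sqrt{2D/|a|}\,B_l$, with standard Brownian motions $B_l$.

Since $\gamma<0$, there are two cases:
\begin{itemize}
\item[(I)] $\tau>0$. Then $\sigma+\tau>0$, and $\theta_l=0$.
\item[(II)] $\tau\le0$. Then $\sigma>0$, and $\theta_l=\pi l/N$.
\end{itemize}

\paragraph{Linearization.}
We include self-couplings $\kappa_{ll}=\mathcal A(0)$, which only shifts all frequencies by one constant. Write $\theta_{lm}=\theta_l-\theta_m$. We have
\begin{multline*}
2\cos(\theta_{lm}+\beta)\sin(\alpha-\theta_{lm})\\
=\sin(\alpha+\beta)+\sin(\alpha-\beta-2\theta_{lm}).
\end{multline*}
In both cases, the mean of this expression over $m$ does not depend on $l$. Denote that mean by $2\Omega/\bar a$, and write $\phi_l=\theta_l+\Omega t+x_l$ with $x_l(0)=0$.

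Let
\[
\mathcal Mf(t)=e^{-\bar\epsilon t}f(0)+\bar\epsilon\int_0^te^{-\bar\epsilon(t-u)}f(u)\,\dd u .
\]
This is an average of past values of $f$, and
\[
\frac{\kappa_{lm}}{|a|}=\frac{a_0}{|a|}+\bar a\,\mathcal M\cos(\theta_{lm}+\beta+x_l-x_m).
\]
Apart from terms of order $1/|a|$ due to $a_0$ and $\omega_l$, the drift of $x$ vanishes at $x=0$. Its linear part is
\[
\mathcal Lx=-\tfrac12(H+\sigma\Pi)x-\tfrac12(H-\sigma\Pi)\mathcal Mx .
\]
Here $\Pi$ subtracts the mean of a vector, and
\[
(Hx)_l=\frac{\bar a}N\sum_m\cos(\alpha-\beta-2\theta_{lm})(x_l-x_m).
\]

In case (I), $H=\tau\Pi$. In case (II), $H$ has the eigenvalues $-\frac12\bar ae^{\mp i(\alpha-\beta)}$ on the two Fourier modes $(e^{\pm2i\theta_l})_l$, and it vanishes on all other modes; here we use $N\ge3$. In both cases, the mean-zero vectors split into at most three eigenspaces of $H$. The corresponding projections have norm at most $4$ in the maximum norm.

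\paragraph{Impulse response.}
Consider one of these eigenspaces, with eigenvalue $\mu$, and put $\nu=(\mu+\sigma)/2$. On it, the impulse response $K$ of $\dot x=\mathcal Lx$ has Laplace transform
\[
\frac{z+\bar\epsilon}{z^2+(\nu+\bar\epsilon)z+\bar\epsilon\mu}.
\]
In case (I), $\mu$ and $\nu$ are positive. In case (II), $\re\mu\ge0$ and $\sigma>0$. So $\re\nu>0$, and either $\mu=0$ or
\[
2|\nu|^2\re(\mu/\nu)=|\mu|^2+\sigma\re\mu>0 .
\]

The poles are $z_1=-\nu+O(\bar\epsilon)$ and $z_2=\bar\epsilon\mu/z_1$. For small $\bar\epsilon$, we therefore have $\re z_1\le-c$, $\re z_2\le0$ and $|z_2|\le C\bar\epsilon$. Since
\[
K(t)=\frac{(z_1+\bar\epsilon)e^{z_1t}-(z_2+\bar\epsilon)e^{z_2t}}{z_1-z_2},
\]
we obtain, uniformly in $N$,
\begin{equation}\label{eq:K}
|K(t)|+|K'(t)|\le C(e^{-ct}+\bar\epsilon).
\end{equation}

\paragraph{Outliers.}
Let $h=|a|^{-2/5}$. Call oscillator $l$ \emph{good} if $|w_l(t)-w_l(j)|\le h$ for all integers $0\le j\le t_*$ and all $t\in[j,j+1]$. Otherwise call it \emph{bad}.

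By the reflection principle, a given oscillator is bad with probability at most $2(t_*+1)\exp(-|a|^{1/5}/(4D))$. By Markov's inequality, the fraction of bad oscillators is at most $h$, except with probability at most $C/|a|$. We now argue pathwise on this event.

For good $l$, put $\xi_l=x_l$ and $\hat w_l=w_l$. For bad $l$, put $\hat w_l=0$, and define $\xi_l$ by the linear equations $\dot\xi_l=(\mathcal L\xi)_l$, $\xi_l(0)=0$. Let
\[
\chi(t)=\sup_{u\le t}\,\max_{l,m}|\xi_l(u)-\xi_m(u)| .
\]
As long as $\chi\le1$, we have
\[
\dd\xi=(\mathcal L\xi+f)\,\dd t+\dd\hat w,\qquad \max_l|f_l|\le C(\chi^2+h).
\]
Indeed, $f_l=0$ for bad $l$. For good $l$, the good partners contribute a Taylor remainder $O(\chi^2)$. The bad partners contribute $O(h)$, both to the true drift and to $\mathcal L\xi$. The offset and the frequencies contribute $O(1/|a|)$.

\paragraph{Conclusion.}
On each eigenspace, $\xi$ is the convolution of $K$ with the projection of $f\,\dd t+\dd\hat w$. Integrate the noise term by parts on each unit interval, and use \eqref{eq:K}. For $t\le t_*$ with $\chi(t)\le1$, this gives
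\[
\chi(t)\le C(1+\bar\epsilon t)\big(\chi(t)^2+h\big)\le\Gamma\big(\chi(t)^2+h\big),
\]
where $\Gamma=C|a|^{1/6}$.

For large $|a|$, we have $4\Gamma^2h<1$ and $2\Gamma h<1$. The last inequality for $\chi$ then rules out the value $\chi(t)=2\Gamma h$. Since $\chi$ is continuous and $\chi(0)=0$, it follows that $\chi\le2\Gamma h\le C|a|^{-7/30}$ on $[0,t_*]$.

For good $l$ and $m$, we have $G_{lm}=e^{i\theta_{lm}}\mathcal Me^{i(x_l-x_m)}$, so $|G_{lm}|\ge\cos\chi$. Therefore
\[
Q\ge(1-h)^2\cos^2\chi\ge1-C|a|^{-2/5}
\]
on $[0,t_*]$, which is the claim. \qed

\end{document}
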